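# An Optimal Generalization Bound for Link Recommendation under Exposure Bias and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender is evaluated on a graph from which unexposed links are missing. Gupta, Wang, Lipton and Wang (2021) bound its true risk by a propensity-weighted risk, a bias term and a Rademacher complexity. Their bound requires independent links and a uniform floor on the estimated propensities. We determine the best possible bound when each link may depend on all earlier links. For every hypothesis class, every profile of upper bounds on the probabilities of observing links, and every confidence level of at least 90%, we identify the optimal uniform error up to a universal constant. It is governed by a complexity that splits each hypothesis into a part charged in $\ell_1$ and a part charged by its Gaussian width. A weighted estimator attains this error. For the converse, we construct a feedback loop that shifts the risk by the same order without changing the distribution of the observed graph. Under full exposure, this construction recovers the Bernoulli theorem of Bednorz and Latała. For independent links, our bound is optimal among weighted estimators, and within a logarithm of optimal among all estimators.

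## 1. Introduction

Citation networks and social networks grow one link at a time. A link appears only if one node is exposed to another and finds it relevant, and both events can depend on the links already present. Anyone evaluating a recommender system (RS) on such a graph must therefore deal with missing links and with dependence.

Gupta et al. (2021) address the first problem. They study three weighted estimators $\widehat R$ of the *true risk* $R$, the risk under full exposure. Let $\mathcal F$ be a class of pairs $f=(\widehat\pi,\widehat y)$ of propensity and link models. Suppose that the $N$ potential links are independent, the loss lies in $[0,\eta]$, and $\widehat\pi\ge\epsilon$. Their Theorem 4.1 states that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$
R(\widehat y)\le \widehat R(f)+B(f)+2\mathcal G(\mathcal F,\widehat R)+M,
\qquad M=\sqrt{\frac{4\eta^2}{\epsilon^2N}\log\frac2\delta}. \tag{1}
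$$

Here $B$ is the bias of the estimator and $\mathcal G$ is a Rademacher complexity. We ask what the optimal replacement for $2\mathcal G+M$ is once links can influence each other. A small example shows the main obstacle to estimation.

**Example 1 (Undetectable Feedback).** Let $N$ be odd and let every pair be exposed. Draw the links by fair coin flips, and let $t$ record the majority outcome. Now generate the same variables in another order: first $t$, and then each link from its conditional law given $t$ and the earlier links. The graph still consists of fair coin flips, but the sum of the link probabilities now differs from $N/2$ by order $\sqrt N$ on average. With exposure probability $0.1$, this recipe is no longer allowed. It can demand a link with probability one, while no link can appear with probability above $0.1$.

Our main technical result determines how far undetectable feedback can move the risk under arbitrary limits on exposure. We begin with a model that allows dependence (Section 3). We then define a complexity $\mathcal K$ and a confidence term $D_\delta$, and prove a two-sided version of (1) with $C(\mathcal K+D_\delta)$ in place of $2\mathcal G+M$ (Section 4). Next, we show that no estimator improves on this bound by more than a universal factor, for any class and any exposure profile (Section 5). Finally, we compare the two bounds (Section 6). The new one is at most a constant times the worst case of (1), and it can be smaller by an unbounded factor.

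## 2. Related Work

Schnabel et al. (2016) use inverse propensity weights to evaluate and train RSs. Bekker et al. (2019) give the positive-unlabeled (PU) estimator that Gupta et al. (2021) adapt to graphs. For i.i.d. PU data with known propensities at least $\epsilon$, Coudray et al. (2022) obtain excess risk of order $\sqrt{d/(\epsilon N)}$ for classes of VC dimension $d$, with faster rates under a margin condition. They also prove worst-case lower bounds. Those results depend on the class through $d$ and on exposure through $\epsilon$. Our upper and lower bounds concern risk estimation, and they match for each individual class and profile.

Lugosi and Mendelson (2019) study uniform mean estimation for heavy-tailed data. Bartl and Mendelson (2025) attain the Gaussian width in the i.i.d. setting by applying a robust estimator to each increment of a generic chain. Our upper bound adapts their idea, using clipped weights and leaving part of each hypothesis unestimated. The Gaussian width alone is not the optimal error in our problem (Example 3).

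Bednorz and Latała (2014) prove that the Rademacher complexity of a set is equivalent to its best decomposition into an $\ell_1$ part and a Gaussian part. Bednorz and Martynek (2022) prove decomposition theorems for selector processes. These theorems describe the fluctuations of a given sum, whereas we need a lower bound against all estimators. Zadik (2026) and Liu and Zadik (2026) give Bayesian proofs of the majorizing measure and Bernoulli theorems. Our preparatory Lemmas C.1–C.3 are weighted variants of their area, decomposition and minimax arguments. The Bernoulli theorem supplies a coupling of a random hypothesis with coin flips, but does not constrain the conditional probabilities in that coupling. Our Theorem 5.1 supplies a coupling that obeys any prescribed upper bounds on them. To our knowledge, that theorem and the resulting characterization are new.

Bits with constrained conditional probabilities go back to Santha and Vazirani (1986). The idea of an informed player who trades immediate gain against revealed information comes from repeated games (Aumann and Maschler, 1995) and insider trading (Kyle, 1985). Our construction makes this trade at many scales at once.

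## 3. Estimating Risk under Exposure Bias and Feedback

**Notation.** We number the potential links $e=1,\dots,N$ in the order in which they are resolved. The propensity is $\pi_e$, the link probability given exposure is $y_e$, and the observed link is $o_e\in\{0,1\}$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Feedback Model).** There is a filtration $(\mathcal H_e)_{e=0}^N$ such that $o_e$ is $\mathcal H_e$-measurable, $\pi_e$ and $y_e$ are $\mathcal H_{e-1}$-measurable, and

$$
q_e:=\mathbf P(o_e=1\mid\mathcal H_{e-1})=\pi_ey_e\le p_e ,
$$

where $p\in(0,1]^N$ is known.

The choice $p\equiv1$ is always valid. Smaller values express knowledge of low exposure or sparsity. We call the model *static* if $\pi$ and $y$ are deterministic. The links are then independent, as in Gupta et al. (2021).

We write $u\cdot v=\sum_eu_ev_e$. All norms and angle brackets are weighted by $p$:

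$$
\langle u,v\rangle=\sum_ep_eu_ev_e,\qquad \|u\|_2^2=\langle u,u\rangle,\qquad \|u\|_1=\sum_ep_e|u_e|.
$$

The standard Gaussian vector of this Euclidean space is $\gamma=(g_e/\sqrt{p_e})_e$, where the $g_e$ are independent $N(0,1)$ variables.

**Definition 1 (True Risk).** For a loss $\ell$,

$$
R(\widehat y)=\frac1N\sum_e\big[y_e\,\ell(1,\widehat y_e)+(1-y_e)\,\ell(0,\widehat y_e)\big].
$$

Under feedback, this scores each pair as if it were exposed, given the history that actually preceded it.

**Weighted Estimators.** Consider any estimator $\widehat R(f)=\frac1N\sum_er_e(o_e,f)$. Put $\ell_i=\ell(i,\widehat y_e)$ and $\psi_e=(1-\widehat y_e)/(1-\widehat\pi_e\widehat y_e)$. The estimators of Gupta et al. are the following.

| | $r_e(1,f)$ | $r_e(0,f)$ |
|---|---|---|
| $\widehat R_w$ | $\ell_1/\widehat\pi_e$ | $\psi_e\ell_0$ |
| $\widehat R_{\rm PU}$ | $\ell_0+(\ell_1-\ell_0)/\widehat\pi_e$ | $\ell_0$ |
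| $\widehat R_{\rm AP}$ | $\ell_1$ | $\psi_e\ell_0+(1-\psi_e)\ell_1$ |

Since $o$ is binary, $\widehat R(f)=a(f)+\tau(f)\cdot o$, where

$$
a(f)=\frac1N\sum_er_e(0,f),\qquad \tau_e(f)=\frac{r_e(1,f)-r_e(0,f)}N .
$$

We assume that the set of *slopes* $T=\{\tau(f):f\in\mathcal F\}$ is bounded, and that suprema over it are measurable. The bias is

$$
B(f)=|a(f)+\tau(f)\cdot q-R(\widehat y)|.
$$

In the static model, this is exactly the bias in (1). The statistical task is to estimate $\tau\cdot q$ for all $\tau\in T$ at once.

**Clipping.** Let $[u]_\theta$ denote $u$ with each coordinate clipped to $[-\theta,\theta]$. The next lemma is proved in Appendix A.

**Lemma 3.1.** Fix $u\in\mathbb R^N$, $L>0$ and $x\ge0$, and let $\theta=\|u\|_2/\sqrt L$. With probability at least $1-2e^{-(4+x)L}$,

$$
\big|[u]_\theta\cdot o-u\cdot q\big|\le(6+x)\sqrt L\,\|u\|_2 .
$$

This also holds if $o_e$ takes values in $[0,1]$ and has conditional mean $q_e\le p_e$.

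## 4. Learning with an Optimally Weighted Risk

A slope $\tau$ can be split into a part $w$ that we estimate and a part $\tau-w$ that we ignore. Ignoring the second part costs at most $\|\tau-w\|_1$. The best split may differ between hypotheses.

**Definition 2 (Exposure Complexity).**

$$
\mathcal K(T,p)=\inf_{w:T\to\mathbb R^N}\Big\{\sup_{\tau\in T}\|\tau-w(\tau)\|_1+\mathbf E\sup_{\tau\in T}\langle\gamma,w(\tau)\rangle\Big\},
$$

$$
D_\delta(T,p)=\sup_{\tau\in T}\ \min_{z\in\mathbb R^N}\Big\{\|\tau-z\|_1+\sqrt{\log(1/\delta)}\,\|z\|_2\Big\}.
$$

We omit the arguments when they are clear and write $D=D_{1/10}$.

**Theorem 4.1 (Generalization Bound).** Let $0<\delta\le1/10$. There are weights $\omega:T\to\mathbb R^N$, depending only on $T,p,\delta$, such that the estimator

$$
\widetilde R(f)=a(f)+\omega(\tau(f))\cdot o
$$

has the following property. Under every law satisfying Assumption 1, with probability at least $1-\delta$,

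$$
|R(\widehat y)-\widetilde R(f)|\le B(f)+C(\mathcal K+D_\delta)\qquad\text{for all }f=(\widehat\pi,\widehat y)\in\mathcal F.
$$

The proof is in Appendix B. The bound is uniform over $\mathcal F$, so it applies when both the propensities and the link probabilities are learned from the graph. As in (1), the error caused by wrong propensities remains in $B$.

**Logged Propensities.** Suppose that the RS chooses its propensities adaptively and logs them. Suppose also that $\pi_e\ge\underline\pi_e>0$ and $y_e\le\overline y_e$ for known, pair-specific numbers in $(0,1]$. Replace $o_e$ by $o_e\underline\pi_e/\pi_e\in[0,1]$, whose conditional mean is $\underline\pi_ey_e$, and use $\widehat R_{\rm PU}$ with $\widehat\pi=\underline\pi$. The proof of Theorem 4.1 uses the law of the data only through Lemma 3.1. The theorem therefore holds with

$$
B=0,\qquad p_e=\underline\pi_e\overline y_e,\qquad \tau_e=\frac{\ell(1,\widehat y_e)-\ell(0,\widehat y_e)}{N\underline\pi_e}. \tag{2}
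$$

In this case, a minimizer of $\widetilde R$ has true risk within $2C(\mathcal K+D_\delta)$ of the best in the class, with probability at least $1-\delta$.

## 5. Feedback Loops

We now show that Theorem 4.1 cannot be improved for any $T$ or $p$. All proofs for this section are in Appendix C. The main step extends Example 1 to limited exposure and to arbitrary classes.

**Theorem 5.1 (Undetectable Feedback).** For every finite $T\subset\mathbb R^N$ and every $p\in(0,1]^N$, there are a random element $t\in T$ and a process satisfying Assumption 1 with $\mathcal H_e=\sigma(t,o_1,\dots,o_e)$, such that:

1. the links $o_e$ are independent $\mathrm{Ber}(p_e/2)$ variables;
2. $\mathbf E\,[t\cdot(q-p/2)]\ge10^{-6}\,\mathcal K(T,p)$.

One can think of $t$ as a hidden preference of the population. At each step, the population tilts the link probability toward $t$. The tilt has mean zero given the public history, so the graph looks static. A greedy tilt may reveal $t$ early, after which no further tilt can be hidden. We therefore penalize each tilt for what it reveals about noisy views of $t$ at many scales. The optimality conditions of the penalized problem then produce the decomposition in Definition 2.

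Let $\rho^*_\delta(T,p)$ be the infimum of all $\rho$ for which some estimator $S(o,\tau)$, possibly randomized, satisfies

$$
\mathbf P\Big(\sup_{\tau\in T}|S(o,\tau)-\tau\cdot q|\le\rho\Big)\ge1-\delta
$$

under every law in Assumption 1.

**Theorem 5.2 (Optimality for Every Class and Profile).** For every bounded $T$, every $p\in(0,1]^N$ and every $0<\delta\le1/10$,

$$
c\,(\mathcal K+D_\delta)\le\rho_\delta^*(T,p)\le C\,(\mathcal K+D_\delta).
$$

**Corollary 5.1.** With logged propensities, the optimal uniform error for estimating the true risk at confidence $1-\delta$ is $\mathcal K+D_\delta$ up to universal constants, where $T$ and $p$ are given by (2).

The same complexity also governs the original static model. Let

$$
\mathcal E=\inf_S\ \sup_{\text{static }q\le p}\ \mathbf E\sup_{\tau\in T}|S(o,\tau)-\tau\cdot q|.
$$

Let $\mathcal E_{\rm wt}$ be the same infimum over weighted estimators $S=b(\tau)+\omega(\tau)\cdot o$, with arbitrary deterministic $b$ and $\omega$. This family contains every estimator of the form $\frac1N\sum_er_e(o_e,\tau)$.

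**Theorem 5.3 (Independent Links).** For every bounded $T$ and every $p$,

$$
c(\mathcal K+D)\le\mathcal E_{\rm wt}\le C(\mathcal K+D),
\qquad
\frac{c\,(\mathcal K+D)}{\log(2+\sum_ep_e)}\le\mathcal E\le\mathcal E_{\rm wt}.
$$

## 6. Comparison of Bounds

The complexity in (1) is $\mathcal G(\mathcal F,\widehat R)=\mathbf E\sup_f\frac1N\sum_e\sigma_er_e(o_e,f)$, where the $\sigma_e$ are independent uniform signs. The following comparisons are proved in Appendix D.

**Corollary 6.1.**

1. $\mathcal K(T,p)\le C\,\mathcal G(\mathcal F,\widehat R)$, where $\mathcal G$ is computed under the static law $q=p/2$.
2. Under the assumptions of (1), $D_\delta\le\frac12\sqrt{\overline p}\,M$ for each of the three estimators, where $\overline p=\frac1N\sum_ep_e$.
3. $\mathcal K(T,p)\le C\,\mathbf E\sup_{\tau\in T}\sum_e\sigma_e\sqrt{p_e}\,\tau_e$.

By the first two parts, $\mathcal K+D_\delta$ is at most a constant times the worst case of $2\mathcal G+M$ over the static laws $q\le p$. For $p\equiv1$, the third part is the Bernoulli theorem, which our proofs do not use.

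In the next two examples, the loss is the 0–1 loss and we use (2) with $\underline\pi_e=\epsilon$ and $\overline y_e=\overline y$. A predictor that recommends the set of links $A$ has slope $(\mathbf 1-2\cdot\mathbf 1_A)/(N\epsilon)$.

**Example 2 (Sparse Graphs).** Let the sets $A$ form a class of VC dimension $d$. Taking $w(\tau)=z=\tau$ and using the standard $C\sqrt{dN}$ bound on the Gaussian width of a VC class gives

$$
\mathcal K+D_\delta\le C\sqrt{\frac{\overline y\,(d+\log(1/\delta))}{\epsilon N}} .
$$

Take $n$ nodes, $N=n(n-1)$ and $\overline y=O(1/n)$, with $d,\epsilon,\delta$ fixed. This bound is $O(n^{-3/2})$. In contrast, $M$ is of order $1/n$, and recommending nothing already has risk $O(1/n)$.

**Example 3 (Short Lists).** Let the class contain all sets of at most $k\le N/2$ links. The constant map $w=\mathbf 1/(N\epsilon)$ gives $\mathcal K\le2\overline yk/N$. The Gaussian width of $T$ and the Rademacher average in part 3 of Corollary 6.1 are both at least $c\sqrt{\overline y/\epsilon}\,k/N$. They exceed $\mathcal K$ by a factor of at least $c/\sqrt{\epsilon\overline y}$. Thus correcting the usual complexities for variance does not give the optimal complexity.

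## 7. Conclusion

We have characterized the optimal uniform error of risk estimation under exposure bias and feedback, for every class and every exposure profile. Our constants are large, and we give no efficient algorithm for computing the weights of a general class. The lower bounds concern risk estimation and do not address the excess risk of a learned predictor. For independent links and unrestricted estimators, we leave open whether the logarithm in Theorem 5.3 is needed.

## A. Bias and Deviation

**Proof of Lemma 3.1.** Assume $u\ne0$. Since $(|u_e|-\theta)_+\le u_e^2/(4\theta)$,

$$
|(u-[u]_\theta)\cdot q|\le\frac{\|u\|_2^2}{4\theta}=\tfrac14\sqrt L\,\|u\|_2 .
$$

Put $\lambda=[u]_\theta/\theta$, so that $|\lambda_e|\le1$ and $\|\lambda\|_2^2\le L$. By convexity of the exponential,

$$
\mathbf E[\exp(\lambda_eo_e)\mid\mathcal H_{e-1}]\le1+q_e(\exp(\lambda_e)-1)\le\exp(q_e\lambda_e+p_e\lambda_e^2).
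$$

The same holds for $-\lambda$. Successive conditioning gives $\mathbf E\exp(\pm\lambda\cdot(o-q))\le e^L$. By Markov's inequality, $|\lambda\cdot(o-q)|\le(5+x)L$ outside an event of probability at most $2e^{-(4+x)L}$. Multiply by $\theta$ and add the bias. ∎

## B. Generalization Bound

We use the majorizing measure theorem (Talagrand, 2021, Chapter 2) in the following form. Every bounded subset $W$ of a Euclidean space has nonempty subsets $W_k$, $k\ge0$, with $|W_k|\le2^{2^k}$ and

$$
\sup_{w\in W}\sum_{k\ge0}2^{k/2}\operatorname{dist}(w,W_k)\le C\,\mathbf E\sup_{w\in W}\langle\gamma,w\rangle. \tag{3}
$$

**Proof of Theorem 4.1.** We construct $\omega$ such that, for all $x\ge0$,

$$
\mathbf P\Big(\sup_{\tau\in T}|\omega(\tau)\cdot o-\tau\cdot q|>C(1+x)(\mathcal K+D_\delta)\Big)\le\delta e^{-x}. \tag{4}
$$

The theorem follows from the case $x=0$ and the definition of $B$.

If $D_\delta=0$, then $T=\{0\}$ and we take $\omega=0$. Otherwise choose $w$ whose cost in Definition 2 is at most $\mathcal K+D_\delta$. Apply (3) to $W=w(T)$, and let $w_k(\tau)$ be a point of $W_k$ nearest to $w(\tau)$. Let $j$ be the least integer with $2^j\ge\log(1/\delta)$.

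For each point of $W_j$, fix a preimage $\tau^\circ\in T$ under $w$ and a minimizer $z(\tau^\circ)$ in the definition of $D_\delta$. Given $\tau$, take the preimage assigned to $w_j(\tau)$ and set

$$
u_j=z(\tau^\circ),\qquad u_k=w_k(\tau)-w_{k-1}(\tau)\quad(k>j).
$$

Then $\tau=v+\sum_{k\ge j}u_k$, where

$$
v=(\tau-w(\tau))-(\tau^\circ-w(\tau^\circ))+(\tau^\circ-z(\tau^\circ)).
$$

By (3) and $2^j\le2\log(1/\delta)$,

$$
\|v\|_1+\sum_{k\ge j}2^{k/2}\|u_k\|_2\le C(\mathcal K+D_\delta). \tag{5}
$$

Define $\omega(\tau)=\sum_{k\ge j}[u_k]_{\theta_k}$ with $\theta_k=2^{-k/2}\|u_k\|_2$. The series converges absolutely by (5).

As $\tau$ varies, $u_k$ takes at most $2^{2^{k+1}}$ values. Apply Lemma 3.1 to each value with $L=2^k$. The total failure probability is at most

$$
\sum_{k\ge j}2\cdot2^{2^{k+1}}e^{-(4+x)2^k}\le2e^{-x}\sum_{k\ge j}e^{-2\cdot2^k}\le4\delta^2e^{-x}\le\delta e^{-x}.
$$

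Outside this event, every $\tau$ satisfies

$$
|\omega(\tau)\cdot o-\tau\cdot q|\le\|v\|_1+(6+x)\sum_{k\ge j}2^{k/2}\|u_k\|_2 .
$$

Together with (5), this proves (4). ∎

## C. Feedback Loops

We write $I$ for mutual information and use three standard facts.

**(F1)** For any random variable $V$, we have $\mathbf E\|\mathbf E[\gamma\mid V]\|_2^2\le2I(\gamma;V)$. Indeed, a law with mean $u$ has relative entropy at least $\|u\|_2^2/2$ with respect to the standard Gaussian law. Consequently, as in Russo and Zou (2020),

$$
\mathbf E\langle\gamma,u(V)\rangle\le\sqrt{2I(\gamma;V)\,\mathbf E\|u(V)\|_2^2}.
$$

**(F2)** Let $U$ be a finitely supported vector in a Euclidean space and $G$ an independent standard Gaussian vector. The function $\operatorname{mmse}(r)=\mathbf E|U-\mathbf E[U\mid rU+G]|^2$ is nonincreasing, and $I(U;rU+G)=\int_0^ru\operatorname{mmse}(u)\,du$ (Guo et al., 2005). In particular, $\operatorname{mmse}(1)\le2I(U;U+G)$.

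**(F3)** For $|h|\le1$, the $\chi^2$ bound on relative entropy gives

$$
\mathrm{KL}\big(\mathrm{Ber}(p_e(1+h)/2)\,\big\|\,\mathrm{Ber}(p_e/2)\big)\le\frac{p_eh^2}{2-p_e}\le p_eh^2 .
$$

If $T'\subset T$ is an $\alpha$-net in $\|\cdot\|_1$, then $\mathcal K(T',p)\le\mathcal K(T,p)\le\mathcal K(T',p)+\alpha$. Hence

$$
\mathcal K(T,p)=\sup\{\mathcal K(T',p):T'\subset T\text{ finite}\}. \tag{6}
$$

The analogous identity for $D_\delta$ is immediate. An estimator for $T$ is also an estimator for each subset, so it suffices to prove all lower bounds for finite sets. **For the rest of this appendix, $T$ is finite.**

**Lemma C.1 (Dual Certificate).** There is a random $t\in T$, coupled with $\gamma$, such that $X=\mathbf E[\gamma\mid t]$ lies in $[-1,1]^N$ and $\mathbf E\langle\gamma,t\rangle\ge\mathcal K/2$.

*Proof.* Let

$$
K'=\inf_w\mathbf E\max_\tau\big[\langle\gamma,w(\tau)\rangle+\|\tau-w(\tau)\|_1\big].
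$$

The expectation dominates each of the two terms in the definition of $\mathcal K$, so $K'\ge\mathcal K/2$.

For a coupling $(t,\gamma)$, put $\mu(\tau)=\mathbf P(t=\tau)$ and $z(\tau)=\mathbf E[\gamma\mathbf 1\{t=\tau\}]$. The attainable pairs $(\mu,z)$ form a compact convex set, since they are a continuous linear image of the weak-\* compact set of kernels $\mathbf P(t=\cdot\mid\gamma)$. Sion's minimax theorem gives

$$
K'=\max_{(\mu,z)}\ \inf_w\ \sum_\tau\big[\langle z(\tau),w(\tau)\rangle+\mu(\tau)\|\tau-w(\tau)\|_1\big].
$$

The infimum equals $\sum_\tau\langle z(\tau),\tau\rangle$ if $|z_e(\tau)|\le\mu(\tau)$ for all $e$ and $\tau$. Otherwise it is $-\infty$. A maximizing coupling therefore has the required properties. ∎

**Noisy Views.** Put $s_k=2^k$ for $k\in\mathbb Z$, and $\varphi(x)=\min(1,x^2)$. Define

$$
d_k(\tau,\tau')=\sum_ep_e\,\varphi\Big(\frac{\tau_e-\tau'_e}{s_k}\Big).
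$$

The kernel $\frac12\sum_ep_e\exp(-(\tau_e-\tau_e')^2/s_k^2)$ is positive semidefinite. So there is a map $\Phi_k$ from $T$ into a finite-dimensional Euclidean space with

$$
|\Phi_k(\tau)-\Phi_k(\tau')|^2=\sum_ep_e\big(1-\exp(-(\tau_e-\tau'_e)^2/s_k^2)\big)\in\big[\tfrac12d_k(\tau,\tau'),\ d_k(\tau,\tau')\big]. \tag{7}
$$

For $t\sim\mu$, let $Y_k=\Phi_k(t)+G_k$, with independent standard Gaussian noises $G_k$. Set

$$
I_k=I(t;Y_k),\qquad \Psi(\mu)=\sum_{k\in\mathbb Z}s_kI_k .
$$

The sum is finite, because $I_k\le\log|T|$ and $I_k\le\frac12\max d_k=O(s_k^{-2})$. The next two lemmas bound $\Psi$ from below and from above.

**Lemma C.2.** If $t\sim\mu$ is coupled with $\gamma$ and $\mathbf E[\gamma\mid t]\in[-1,1]^N$, then $\mathbf E\langle\gamma,t\rangle\le234\,\Psi(\mu)$.

*Proof.* Draw $t^{(k)}$ from the posterior of $t$ given $Y_k$. Given $t$, take these draws independent of each other and of $\gamma$. Then $I(t;t^{(k)})\le I_k$. A posterior draw has twice the mean squared error of the posterior mean, so (F2) and (7) give

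$$
\mathbf E\,d_k(t,t^{(k)})\le8I_k. \tag{8}
$$

Choose $b$ so large that all coordinate differences in $T$ are at most $s_b/3$. Define

$$
u_k=[t^{(k)}-t^{(k+1)}]_{s_k},\qquad \widetilde t=t^{(b)}+\sum_{k<b}u_k .
$$

Fix a coordinate $e$, and call $k$ *bad* if $|t_e-t_e^{(k)}|>s_k/3$. No $k\ge b$ is bad. If neither $k$ nor $k+1$ is bad, then coordinate $e$ of $u_k$ is not clipped. Hence $\widetilde t_e=t_e$ when there is no bad index. If $k$ is the largest bad index, the terms above $k$ telescope to $t^{(k+1)}_e$, and

$$
|t_e-\widetilde t_e|\le\frac{s_{k+1}}3+\sum_{i\le k}s_i\le3s_k\le27s_k\,\varphi\Big(\frac{t_e-t_e^{(k)}}{s_k}\Big).
$$

Summing over $e$ and using (8), we get $\mathbf E\|t-\widetilde t\|_1\le216\Psi(\mu)$. By conditional independence,

$$
\mathbf E\langle\gamma,t-\widetilde t\rangle=\mathbf E\big\langle\mathbf E[\gamma\mid t],t-\widetilde t\big\rangle\le216\,\Psi(\mu).
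$$

Next, $\varphi(x+x')\le2\varphi(x)+2\varphi(x')$ and $\varphi(2x)\le4\varphi(x)$. With (8), these give $\mathbf E\|u_k\|_2^2\le64s_k^2(I_k+I_{k+1})$. Conditional independence and data processing give $I(\gamma;u_k)\le I_k+I_{k+1}$. By (F1),

$$
\sum_{k<b}\mathbf E\langle\gamma,u_k\rangle\le12\sum_ks_k(I_k+I_{k+1})=18\,\Psi(\mu).
$$

Finally, $\mathbf E\langle\gamma,t^{(b)}\rangle\le\sqrt{2I_b}\max_\tau\|\tau\|_2$, which tends to zero as $b\to\infty$. ∎

For $w:T\to\mathbb R^N$, let $\Gamma(\mu,w)$ be the supremum of $\mathbf E\langle\gamma,w(t)\rangle$ over all couplings of $t\sim\mu$ with $\gamma$.

**Lemma C.3.** For all $\mu$ and $w$,

$$
\Psi(\mu)\le12\,\mathbf E\|t-w(t)\|_1+16\,\Gamma(\mu,w).
$$

*Proof.* Here we take $\gamma$ independent of $t$ and of the $G_k$. Let $\operatorname{mmse}(r)$ refer to estimating $w(t)$ from $rw(t)+\gamma$. We first show that

$$
\mathcal A:=\int_0^\infty\operatorname{mmse}(r)\,dr\le2\Gamma(\mu,w). \tag{9}
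$$

This is the area inequality of Zadik (2026), in the fixed-law form of Khribch and Chérief-Abdellatif (2026). We include the short argument. For $\beta:T\to\mathbb R$, let

$$
F(r)=\max_\tau\Big[\langle\gamma,w(\tau)-w(t)\rangle-\beta(\tau)+\beta(t)-\frac r2\|w(\tau)-w(t)\|_2^2\Big]\ge0 .
$$

Expanding the square shows that a maximizer $\widehat\tau_r$ can be chosen as a function of $rw(t)+\gamma$. For almost every $r$, we have $F'(r)=-\frac12\|w(\widehat\tau_r)-w(t)\|_2^2$. Therefore

$$
\tfrac12\mathcal A\le\mathbf EF(0)=\mathbf E\beta(t)+\mathbf E\max_\tau[\langle\gamma,w(\tau)\rangle-\beta(\tau)].
$$

By Kantorovich duality, the infimum of the right side over $\beta$ is $\Gamma(\mu,w)$. This proves (9).

Now put $v=t-w(t)$ and $Z_k=w(t)/s_k+\gamma$, and draw $t'$ from the posterior of $t$ given $Z_k$. Comparing the law of $Y_k$ with a standard Gaussian centered at $\Phi_k(t')$ gives

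$$
I_k\le I(t;t')+I(t;Y_k\mid t')\le I(t;Z_k)+\tfrac12\mathbf E\,d_k(t,t').
$$

Write $t-t'=v+(w(t)-w(t'))-(t'-w(t'))$. Use $\varphi(x_1+x_2+x_3)\le3\sum_i\varphi(x_i)$ and the fact that $t'\sim\mu$. This yields

$$
I_k\le I(t;Z_k)+3\,\mathbf E\sum_ep_e\varphi(v_e/s_k)+3s_k^{-2}\operatorname{mmse}(1/s_k).
$$

Multiply by $s_k$ and sum over $k$. The three terms are bounded as follows.

- By (F2) and $\sum_{k:s_k\le1/r}s_k\le2/r$, we have $\sum_ks_kI(t;Z_k)\le2\mathcal A$.
- Two geometric series give $\sum_ks_k\varphi(x/s_k)\le4|x|$.
- Since $\operatorname{mmse}$ is nonincreasing, $\sum_ks_k^{-1}\operatorname{mmse}(1/s_k)\le2\mathcal A$.

Thus $\Psi(\mu)\le12\mathbf E\|v\|_1+8\mathcal A$, and (9) completes the proof. ∎

### Proof of Theorem 5.1

Let $\mu$ be the law of $t$ in Lemma C.1. By Lemma C.2,

$$
\mathcal K\le468\,\Psi(\mu). \tag{10}
$$

Choose a finite set $\Lambda\subset\mathbb Z$ with $\sum_{k\in\Lambda}s_kI_k\ge\Psi(\mu)/2$. All sums over $k$ in this proof run over $\Lambda$. Draw $t\sim\mu$ and its views $Y_k$. The links will be generated from $t$ with fresh randomness, so that $o$ and $(Y_k)_k$ are independent given $t$.

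**Step 1: The feedback rule.** Suppose that the process has been defined before step $e$. Fix a history $o_{<e}$, and write $\mathbf E_e$ for expectation conditional on it. Consider functions $\xi$ on the support of the posterior of $t$ that satisfy

$$
|\xi|\le1,\qquad \mathbf E_e\xi(t)=0 .
$$

Among them, let $\xi_e$ maximize

$$
\mathbf E_e[t_e\xi(t)]-\frac12\sum_ks_k\,\mathbf E_e\big[(\mathbf E_e[\xi(t)\mid Y_k])^2\big]. \tag{11}
$$

Generate $o_e$ with probability

$$
q_e=\frac{p_e}2\big(1+\xi_e(t)\big)\in[0,p_e].
$$

Assumption 1 holds with $\pi_e=p_e$ and $y_e=q_e/p_e$. Since $\mathbf E_e\xi_e(t)=0$, we have $\mathbf P(o_e=1\mid o_{<e})=p_e/2$ for every history. This proves the first claim.

**Step 2: The gain.** Put $h_{k,e}=\mathbf E_e[\xi_e(t)\mid Y_k]$, a function of $(Y_k,o_{<e})$. Problem (11) maximizes a concave quadratic over a polytope. Its gradient at $\xi_e$, in $L^2$ of the posterior, is $t_e-\sum_ks_k\mathbf E_e[h_{k,e}\mid t]$. The constraints are affine, so the Karush–Kuhn–Tucker conditions hold. They give a number $\alpha_e=\alpha_e(o_{<e})$ and a function $v_e=v_e(t,o_{<e})$ with

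$$
t_e=\alpha_e+v_e+\sum_ks_k\,\mathbf E_e[h_{k,e}\mid t],\qquad v_e\xi_e=|v_e|. \tag{12}
$$

Here $\alpha_e$ is the multiplier of the mean-zero constraint. The second identity holds because $v_e$ can be positive only where $\xi_e=1$, and negative only where $\xi_e=-1$.

Multiply the first identity by $\xi_e$ and take expectations. Since $\mathbf E_e[\xi_eh_{k,e}]=\mathbf E_eh_{k,e}^2$,

$$
\mathbf E_e[t_e\xi_e]=\mathbf E_e|v_e|+\sum_ks_k\mathbf E_eh_{k,e}^2 .
$$

Collect the coordinates into vectors $v$ and $h_k$, and define

$$
A=\mathbf E\|v\|_1,\qquad J_k=\mathbf E\|h_k\|_2^2,\qquad J=\sum_ks_kJ_k .
$$

Averaging over histories and summing over $e$ with weights $p_e/2$ gives

$$
\mathbf E[t\cdot(q-p/2)]=\tfrac12(A+J). \tag{13}
$$

It remains to bound $\Psi(\mu)$ by a multiple of $A+J$.

**Step 3: The information revealed by the graph.** Given $(Y_k,o_{<e})$, the link $o_e$ appears with probability $p_e(1+h_{k,e})/2$. Given only $o_{<e}$, it appears with probability $p_e/2$. The chain rule and (F3) give

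$$
I(o;Y_k)=\sum_eI(o_e;Y_k\mid o_{<e})\le J_k .
$$

Put $Q_k=I(t;Y_k\mid o)$ and $Q=\sum_ks_kQ_k<\infty$. Because $o$ and $Y_k$ are independent given $t$, we have $I_k=I(o;Y_k)+Q_k$. Hence

$$
\tfrac12\Psi(\mu)\le J+Q. \tag{14}
$$

**Step 4: The information that remains hidden.** Let $\mu_o$ be the posterior of $t$ given the whole graph. Conditioning on $o$ does not change the channels from $t$ to $Y_k$. Therefore $Q\le\mathbf E\Psi(\mu_o)$, and also $\mathbf E_e[h_{k,e}\mid t]=\mathbf E[h_{k,e}\mid t,o]$. For each fixed $o$, equation (12) is thus a decomposition $t=v+w_o(t)$ on the support of $\mu_o$, with

$$
w_o(t)=\alpha(o)+\sum_ks_k\,\mathbf E[h_k\mid t,o].
$$

We bound the average of $\Gamma(\mu_o,w_o)$. For each of the finitely many values of $o$, take any coupling of $\mu_o$ with $\gamma$. Realize these couplings by drawing $\gamma$ given $(t,o)$, independently of the views. Then $\gamma$ is independent of $o$, so $\mathbf E\langle\gamma,\alpha(o)\rangle=0$. Moreover, by data processing,

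$$
I(\gamma;Y_k,o)=I(\gamma;Y_k\mid o)\le Q_k .
$$

The vector $h_k$ is a function of $(Y_k,o)$, and it is independent of $\gamma$ given $(t,o)$. By (F1) and the Cauchy–Schwarz inequality,

$$
\mathbf E\langle\gamma,w_o(t)\rangle=\sum_ks_k\mathbf E\langle\gamma,h_k\rangle\le\sum_ks_k\sqrt{2Q_kJ_k}\le\sqrt{2QJ}.
$$

The couplings were arbitrary, so $\mathbf E\,\Gamma(\mu_o,w_o)\le\sqrt{2QJ}$. Apply Lemma C.3 to each pair $(\mu_o,w_o)$ and average:

$$
Q\le12A+16\sqrt{2QJ}\le12A+\tfrac12Q+256J .
$$

Thus $Q\le24A+512J$, and (14) gives $\Psi(\mu)\le1026(A+J)$. Combining this with (10) and (13),

$$
\mathcal K\le468\cdot1026\cdot2\ \mathbf E[t\cdot(q-p/2)]\le10^6\,\mathbf E[t\cdot(q-p/2)].\qquad∎
$$

Since $t$ is $\mathcal H_0$-measurable, $\mathbf E[t\cdot(o-q)]=0$. The same holds for any function of $t$. We use this below.

### Proof of Theorem 5.2

The upper bound is (4). For the lower bound, suppose that an estimator achieves radius $\rho$.

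**Step 1: The confidence term.** Let $L=\log(1/\delta)$. By duality of norms,

$$
D_\delta=\max\big\{\langle\tau,x\rangle:\ \tau\in T,\ x\in[-1,1]^N,\ \|x\|_2^2\le L\big\}. \tag{15}
$$

Take a maximizing pair $(\tau,x)$ and the static laws $q^0=p/2$ and $q^1_e=p_e(1+x_e/2)/2$. By (F3), their relative entropy is at most $L/4$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-L/4}=\frac12\delta^{1/4}$. This exceeds $2\delta$ for $\delta\le1/10$.

We have $\tau\cdot(q^1-q^0)=D_\delta/4$. A radius below $D_\delta/8$ would therefore give a test whose error probabilities sum to at most $2\delta$. Hence

$$
\rho\ge D_\delta/8. \tag{16}
$$

Since $D_\delta\ge D$, this finishes the proof when $D\ge\mathcal K$. Assume from now on that $D<\mathcal K$.

**Step 2: A shift with constant probability.** Write $|u|_T=\max_\tau|\tau\cdot u|$ and $\kappa=10^{-6}\mathcal K$. For the process of Theorem 5.1, let $Z=q-p/2$. Then $\mathbf EZ=0$ and $\mathbf E|Z|_T\ge\kappa$.

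With the weights of Theorem 4.1 for $\delta=1/10$,

$$
|Z|_T\le\max_\tau|\omega(\tau)\cdot o-\tau\cdot q|+\max_\tau|\omega(\tau)\cdot o-\tau\cdot p/2|.
$$

Bound (4) applies to the first term under the feedback law. It applies to the second because $o$ also has the static law $p/2$. Integrating the tails gives $\mathbf E|Z|_T^2\le C\kappa^2$.

For an independent copy $Z'$, Jensen's inequality gives $\mathbf E|Z-Z'|_T\ge\kappa$. By the Paley–Zygmund inequality, $\mathbf P(|Z-Z'|_T>\kappa/2)\ge c_1$ for a universal $c_1>0$.

**Step 3: Amplification.** Fix a universal integer $m$ with $(1-c_1)^m<1/10$, and let $Z_i,Z_i'$, $i\le m$, be independent copies of $Z$. Lévy's inequality states that $\mathbf P(\max_i|V_i|_T>x)\le2\mathbf P(|\sum_iV_i|_T>x)$ for independent symmetric vectors $V_i$. Hence

$$
\frac9{10}<\mathbf P\Big(\max_i|Z_i-Z_i'|_T>\frac\kappa2\Big)
\le2\,\mathbf P\Big(\Big|\sum_i(Z_i-Z_i')\Big|_T>\frac\kappa2\Big)
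\le4\,\mathbf P\Big(\Big|\sum_iZ_i\Big|_T>\frac\kappa4\Big). \tag{17}
$$

Run $m$ independent copies of the feedback process in parallel. At each step, display the link of a freshly chosen uniform copy. Let the filtration contain the histories of all copies, including their hidden elements, and the past choices. The displayed process satisfies Assumption 1 with $q=p/2+\frac1m\sum_iZ_i$. Its links are still independent $\mathrm{Ber}(p_e/2)$ variables.

On these data, the estimator must be accurate both for $\tau\cdot q$ and for $\tau\cdot p/2$. So $|\frac1m\sum_iZ_i|_T\le2\rho$ with probability at least $1-2\delta\ge4/5$. By (17), the same quantity exceeds $\kappa/(4m)$ with probability greater than $9/40>1/5$. Therefore $\rho\ge\kappa/(8m)$. Together with (16), this proves the theorem. ∎

### Proof of Corollary 5.1

The upper bound was given with (2). For the lower bound, any process with $q\le p$ is realized by $\pi_e=\underline\pi_e$ and $y_e=q_e/\underline\pi_e\le\overline y_e$. The logged propensities are then deterministic, and $R(\widehat y)=a(f)+\tau(f)\cdot q$ with $a(f)$ known. Theorem 5.2 applies. ∎

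### Proof of Theorem 5.3

Integrating (4) gives $\mathcal E\le\mathcal E_{\rm wt}\le C(\mathcal K+D)$. The proof of (16) used only static laws, so Markov's inequality gives $\mathcal E\ge D/80$. It remains to bound $\mathcal K$.

**Weighted estimators.** Let $b(\tau)+\omega(\tau)\cdot o$ have worst-case expected error $E$ in the static model. By Jensen's inequality, $|b(\tau)+(\omega(\tau)-\tau)\cdot q|\le E$ for all $0\le q\le p$. Comparing the maximum and the minimum over $q$ gives $\|\tau-\omega(\tau)\|_1\le2E$. Under the static law $q=p/2$, subtracting the mean error gives $\mathbf E\max_\tau|\omega(\tau)\cdot(o-p/2)|\le2E$. For the process of Theorem 5.1, it follows that

$$
10^{-6}\mathcal K\le\mathbf E[(t-\omega(t))\cdot(q-p/2)]+\mathbf E[\omega(t)\cdot(o-p/2)]\le E+2E .
$$

**Arbitrary estimators.** Let $S$ have worst-case expected error $E$. By Jensen's inequality we may assume that $S$ is not randomized. Write $\|x\|_T=\max_\tau|\langle\tau,x\rangle|$. Let $X_0=\mathbf E[\gamma\mid t]$ come from Lemma C.1, so that $\mathbf E\|X_0\|_T\ge\mathcal K/2$.

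We define $X_j\in[-1,1]^N$ recursively, maintaining $X_j=\mathbf E[\gamma\mid X_j]$. Given $X_j$, use fresh randomness to draw $o^j$ from the static law $q_e=p_e(1+X_{j,e}/2)/2$. Set

$$
X_{j+1}=\mathbf E[X_j\mid o^j]=\mathbf E[\gamma\mid o^j].
$$

By (F1), data processing and (F3),

$$
\mathbf E\|X_{j+1}\|_2^2\le2I(X_j;o^j)\le\tfrac12\mathbf E\|X_j\|_2^2 .
$$

The quantity $4(S(o^j,\tau)-\tau\cdot p/2)$ estimates $\langle\tau,X_j\rangle$ with expected uniform error at most $4E$. By conditional Jensen, it estimates $\langle\tau,X_{j+1}\rangle$ at least as well. Hence $\mathbf E\|X_j-X_{j+1}\|_T\le8E$.

Take $m=\lceil\log_2(1+\sum_ep_e)\rceil$. Since $\|X_0\|_2^2\le\sum_ep_e$, we have $\mathbf E\|X_m\|_2^2\le1$. By (15), $\|X_m\|_T\le D\max(1,\|X_m\|_2)$, so $\mathbf E\|X_m\|_T\le2D$. Altogether,

$$
\mathcal K/2\le8mE+2D\le(8m+160)E .\qquad∎
$$

## D. Comparison of Bounds

**Proof of Corollary 6.1.** Theorem 5.1, the identity $\mathbf E[t\cdot(o-q)]=0$ and (6) give

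$$
\mathcal K(T,p)\le10^6\,\mathbf E\sup_{\tau\in T}\tau\cdot(o-p/2), \tag{18}
$$

where $o$ has the static law $p/2$.

1. The expectation in (18) equals $\mathbf E\sup_f(\widehat R(f)-\mathbf E\widehat R(f))$. By symmetrization, it is at most $2\mathcal G(\mathcal F,\widehat R)$.

2. Since $0\le\psi_e\le1$, the table in Section 3 gives $|\tau_e|\le\eta/(\epsilon N)$. Taking $z=\tau$ yields $D_\delta\le(\eta/\epsilon)\sqrt{\overline p\log(1/\delta)/N}\le\frac12\sqrt{\overline p}\,M$.

3. Let $T'=\{(\sqrt{p_e}\tau_e)_e:\tau\in T\}$. Take any decomposition in the definition of $\mathcal K(T',\mathbf 1)$ and divide coordinate $e$ by $\sqrt{p_e}$. The result is a decomposition for $\mathcal K(T,p)$ with the same Gaussian term and no larger $\ell_1$ term. Hence $\mathcal K(T,p)\le\mathcal K(T',\mathbf 1)$. Now apply (18) to $(T',\mathbf 1)$, for which the variables $2o_e-1$ are independent uniform signs. ∎
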